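\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtcolorbox{takeaway}[1]{title={#1},fonttitle=\bfseries}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pidemo}{\pi_{\mathrm{demo}}}
\newcommand{\pidelay}{\pi_{\mathrm{delay}}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\ds}{d_{\cS}}
\newcommand{\da}{d_{\cA}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Why Do Chunks and Delays Slow Compounding Error?\\ A Proof by One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
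\maketitle

\begin{abstract}
Lazzati et al.\ (2026) bound the compounding error of behavioral cloning in smooth deterministic environments. With prediction error $\epsilon$ and horizon $H$, a policy that plays chunks of $k$ actions, or acts on an observation $k$ steps old, loses $\cO((k+1)^{H/k}\epsilon)$ reward relative to the demonstrator. Their proof couples two random trajectories and then solves a separate recurrence for each policy. We prove both bounds with one short induction that averages out the last action. It builds no coupling of trajectories and needs neither recurrence lemma. It allows stochastic, history-dependent demonstrators, and it gives the exact worst-case loss. We also check that the sampling convention implicit in the original proof is necessary: if a chunk is drawn jointly, the bound survives for deterministic demonstrators but can fail for stochastic ones.
\end{abstract}

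\section{Introduction}

An action-chunked policy looks at the state once and then commits to several actions \cite{zhao,chi}. A delayed policy chooses one action at a time, but from an old state. Lazzati et al.\ \cite{lazzati} show that these two designs limit compounding error in the same way. Under $1$-Lipschitz assumptions, a Markovian learner with prediction error $\epsilon$ can lose $\Omega(2^H\epsilon)$ reward in $H$ steps. Their main theorem \cite[Theorem 2]{lazzati} reduces this to $\cO((k+1)^{H/k}\epsilon)$, both for chunks of length $k$ and for a delay of $k$.

The only proof of this theorem that we know of is the original one \cite[Appendix D.1]{lazzati}. It has three stages:
\begin{enumerate}[nosep,leftmargin=*]
\item \textbf{Coupling}: The learner's and demonstrator's trajectories are placed on one probability space, using an auxiliary action and two optimal couplings at every step.
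\item \textbf{Two recurrences}: The expected distance between the trajectories obeys one recurrence for delays and another, obtained in a sketch, for chunks. Each has its own lemma, which builds a majorizing sequence and unrolls it twice.
\item \textbf{Two summations}: The resulting estimates are summed over time separately.
\end{enumerate}

We work instead with the function whose expectation is being compared. Averaging out its last action costs one prediction error. It also makes the function more sensitive to earlier actions, but only to those taken before the learner's observation. This is the whole induction step. The two policies then enter through a property they share: when time is cut into blocks of length $k$, neither looks at a state later than the start of the current block.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the theorem, followed by two supplementary results on its sharpness and scope. Section~\ref{sec:conclusion} concludes. The complete proof of the theorem is in Appendix~\ref{apx:upper} and uses neither supplementary result.

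\section{Related Work}\label{sec:related}

\textbf{Compounding error and action chunking.}
The growth of imitation error with the horizon is a classical subject \cite{ross}. With continuous actions it can be exponential \cite{simchowitz}, and chunking prevents this when the dynamics are open-loop stable \cite{zhang}. Goyal \cite{goyal} tests that stability assumption empirically. Block et al.\ \cite{block} use couplings to analyze chunked imitation of stochastic demonstrators. The closest work is \cite{lazzati}. The theorem, its assumptions, the lower-bound example, and the view of a chunk as a sequence of delayed predictions all come from that paper.

\medskip\noindent\textbf{Comparing distributions through Lipschitz functions.}
For Markovian policies, Maran et al.\ \cite{maran} bound the imitation gap by the Wasserstein error times the Lipschitz constant of the learner's $Q$-function, using the performance difference lemma \cite{kakade}. We charge for a single prediction error in the same way. To see the benefit of delay, we keep a separate Lipschitz constant for each past action.

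Tracking such constants under averaging is the classical method behind Dobrushin's comparison theorem \cite{dobrushin,follmer}, and the update rule is known as the dusting lemma \cite[Lemma 7.4]{fernandez}. Our Lemma~\ref{lem:average} is a finite, time-ordered form of that comparison; see \cite[Theorem 2.12]{rebeschini} for a much more general one-sided version. We claim no novelty for the method. Our contribution is to observe that, with the actions as coordinates and weights $(k+1)^{\floor{t/k}}$, it proves both halves of the theorem in a few lines. None of these earlier results is invoked in our proofs.

\section{Preliminaries}\label{sec:prelim}

We adopt the setting of \cite[Appendix D]{lazzati}. States and actions lie in metric spaces $(\cS,\ds)$ and $(\cA,\da)$. An episode starts at $s_0\sim P_0$, evolves by $s_{t+1}=P(s_t,a_t)$, and has value $\cJ(\pi)=\sum_{t=0}^{H-1}\E^{\pi}[r(s_t)]$. All maps are taken to be measurable and all rewards integrable. The \emph{history}
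\[
h_t:=(s_0,a_0,\dots,a_{t-1})
\]
determines $s_0,\dots,s_t$. The demonstrator draws $a_t$ from an arbitrary distribution $\pidemo(h_t)$. Sums over time start at $0$.

\medskip\noindent\textbf{Chunked and delayed policies.}
A predictor $\pihat_n$ maps a state to a distribution over $n$ actions, whose $i$th marginal is written $[\pihat_n(s)]_i$. Fix $1\le k<n$. At time $t$ the learner uses the state observed at time
\[
\tau(t):=\begin{cases}
k\floor{t/k} & \text{for the chunked policy }\pihat_n^k,\\
\max\{t-k,0\} & \text{for the delayed policy }\pidelay^k[\pihat_n].
\end{cases}
\]
Given $h_t$, it draws $a_t$ from
\begin{equation}\label{eq:learner}
q_t(h_t):=[\pihat_n(s_{\tau(t)})]_{t-\tau(t)+1}.
\end{equation}
These are the conventions of the proof in \cite{lazzati}, where the delayed policy starts with one chunk and a chunk is executed as a sequence of delayed predictions. Section~\ref{sec:joint} treats chunks that are drawn in a single sample.

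\medskip\noindent\textbf{Wasserstein distance.}
The distance $W_1(\mu,\nu)$ is the infimum of $\E[\da(X,Y)]$ over pairs with $X\sim\mu$ and $Y\sim\nu$. Directly from this definition, every bounded $L$-Lipschitz function $\varphi$ satisfies
\begin{equation}\label{eq:wass}
\Big|\int\varphi\,d\mu-\int\varphi\,d\nu\Big|\le L\,W_1(\mu,\nu).
\end{equation}

\section{How Quickly Does Error Compound Under Chunks and Delays?}\label{sec:main}

Throughout, the dynamics, the reward, and each marginal of the predictor are $1$-Lipschitz. Appendix~\ref{apx:proofs} spells out these assumptions.

\subsection{One Bound for Both Policies}

\begin{theorem}[{\cite[Theorem 2]{lazzati}}, with an explicit constant]\label{thm:main}
Suppose that, for all $t\ge0$ and $1\le i\le n$ with $t+i\le H$,
\begin{equation}\label{eq:fit}
\E^{\pidemo}\big[W_1\big(\pidemo(h_{t+i-1}),[\pihat_n(s_t)]_i\big)\big]\le\epsilon .
\end{equation}
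Then for $1\le k<n$, both $\pi=\pihat_n^k$ and $\pi=\pidelay^k[\pihat_n]$ satisfy
\[
|\cJ(\pidemo)-\cJ(\pi)|\;\le\;(k+1)^{\ceil{(H-1)/k}+1}\,\epsilon\;=\;\cO\big((k+1)^{H/k}\,\epsilon\big).
\]
\end{theorem}

Condition \eqref{eq:fit} follows from the hypothesis in \cite{lazzati}, which has a maximum over $i$ inside the expectation. The explicit bound is half of the one derived there for the delayed policy. As in that derivation, the $\cO(\cdot)$ hides a factor depending only on $k$, here at most $(k+1)^2$. In particular, the bound is polynomial in $H$ when $k$ is a fixed fraction of $H$.

The proof gives the action at time $t$ a weight $c_t$. This weight must pay for one fresh prediction error and for all the actions that can affect the observed state:
\begin{equation}\label{eq:weights}
c_t\;\ge\;1+\sum_{i<\tau(t)}c_i\qquad\text{for all }t\ge0.
\end{equation}
Actions in the same block never pay for each other, so they can all have the same weight. The next block must pay for these $k$ actions as well, which multiplies the weight by $k+1$.

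\begin{takeaway}{Takeaway 1: Chunks and delays need only one proof}
Both policies satisfy $\tau(t)\le k\floor{t/k}$. This inequality gives one factor of $k+1$ per block of $k$ steps.
\end{takeaway}

\subsection{Sharpness}

The induction loses nothing when the weights are chosen as small as possible.

\begin{proposition}\label{prop:exact}
For either policy, define $w_t:=1+\sum_{i<\tau(t)}w_i$. Over all instances satisfying the hypotheses of Theorem~\ref{thm:main}, the largest value of $\cJ(\pidemo)-\cJ(\pi)$ is exactly $\epsilon\sum_{t<H}\sum_{i<t}w_i$.
\end{proposition}

For chunks, $w_t=(k+1)^{\floor{t/k}}$, so the rate in Theorem~\ref{thm:main} is attained. Taking $k=1$ recovers the Markovian loss $(2^H-H-1)\epsilon$ of \cite{lazzati}. When $H=k$, both policies can lose $k(k-1)\epsilon/2$, while $(k+1)^{H/k}=k+1$. The hidden factor must therefore depend on $k$.\footnote{The sketch for chunks in \cite{lazzati} ends with the smaller coefficient $2(k+1)^{\floor{(H-1)/k}+1}$, but its last summation omits a factor of $k$. At $H=k=6$ it would give $14\epsilon$, whereas the loss can be $15\epsilon$. With the factor restored, that coefficient is at least ours.}

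\subsection{Jointly Sampled Chunks}\label{sec:joint}

One can also draw each chunk once from $\pihat_n$ and play its entries in order, and do the same for the first chunk of the delayed policy. We call this \emph{joint sampling}. It coincides with \eqref{eq:learner} when the predictor is deterministic or its entries are independent, and then Theorem~\ref{thm:main} applies as it stands. For other predictors we have the following.

\begin{proposition}\label{prop:joint}
Consider either policy under joint sampling.
\begin{enumerate}[nosep,label=(\alph*)]
\item Theorem~\ref{thm:main} holds for every deterministic demonstrator. More generally, it holds for every demonstrator if, in \eqref{eq:fit}, the distribution $\pidemo(h_{t+i-1})$ is replaced by the point mass at the realized action $a_{t+i-1}$.
\item For all $2\le k<n$ and $H\ge3$, there is an instance with a stochastic Markovian demonstrator in which \eqref{eq:fit} holds with $\epsilon=0$ and $\cJ(\pidemo)-\cJ(\pi)\ge1$.
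\end{enumerate}
\end{proposition}

The instance in (b) also satisfies the hypotheses of \cite[Theorem 2]{lazzati}. That statement therefore cannot be read as covering correlated chunks and stochastic demonstrators at the same time.

\begin{takeaway}{Takeaway 2: The sampling convention matters only when both policies are random}
Condition \eqref{eq:fit} constrains the marginals of a chunk. Against a stochastic demonstrator, correlations within the chunk can change the reward even when every marginal is exact.
\end{takeaway}

\section{Conclusion}\label{sec:conclusion}

Both compounding-error bounds of \cite{lazzati} follow from averaging out one action at a time. The weight condition \eqref{eq:weights} suggests two further questions.

\medskip\noindent\textbf{Choosing the Delay.}
A footnote in \cite{lazzati} notes that the delayed bound is not tight. Proposition~\ref{prop:exact} quantifies this: for a delay of one step, the weights $w_t$ are the Fibonacci numbers. If the prediction error varies with the delay, which observation times minimize the worst-case loss?

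\medskip\noindent\textbf{Randomized Delays.}
The randomized delay ensembles of \cite{lazzati} sometimes observe a state inside the current block, so Theorem~\ref{thm:main} does not cover them. Can an averaged form of \eqref{eq:weights} guide the choice of delay distribution?

\appendix

\section{Averaging Out the Last Action Bounds Compounding Error}\label{apx:proofs}

The smoothness assumptions are those of \cite{lazzati}. They hold for all states $s,s'$, all actions $a,a'$, and all $1\le i\le n$.

\begin{assumption}[Dynamics]\label{ass:dyn}
$\ds(P(s,a),P(s',a'))\le\ds(s,s')+\da(a,a')$.
\end{assumption}

\begin{assumption}[Reward]\label{ass:reward}
$|r(s)-r(s')|\le\ds(s,s')$.
\end{assumption}

\begin{assumption}[Predictor]\label{ass:policy}
$W_1([\pihat_n(s)]_i,[\pihat_n(s')]_i)\le\ds(s,s')$.
\end{assumption}

When we call a function of $h_t$ \emph{Lipschitz in $a_i$}, we hold $s_0$ and all the other actions fixed. By Assumption~\ref{ass:dyn}, the state $s_t$ is $1$-Lipschitz in each of $a_0,\dots,a_{t-1}$. It does not depend on later actions.

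\subsection{Upper Bound for Both Policies}\label{apx:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_t:=(k+1)^{\floor{t/k}}$. Summing block by block,
\begin{equation}\label{eq:identity}
1+\sum_{i<k\floor{t/k}}c_i\;=\;1+k\sum_{j<\floor{t/k}}(k+1)^j\;=\;c_t .
\end{equation}
Both policies have $\tau(t)\le k\floor{t/k}$, so \eqref{eq:weights} holds. Reading \eqref{eq:identity} at time $t+k-1$ also gives $\sum_{i<t}c_i\le c_{t+k-1}$.

The reward $r(s_t)$ is $1$-Lipschitz in each action. Apply Lemma~\ref{lem:average} below to it,\footnote{If $r$ is unbounded, clip it to $[-M,M]$, which preserves Assumption~\ref{ass:reward}, and let $M\to\infty$ by dominated convergence.} and then use the last inequality twice:
\[
|\cJ(\pidemo)-\cJ(\pi)|
\;\le\;\epsilon\sum_{t<H}\sum_{i<t}c_i
\;\le\;\epsilon\sum_{t<H}c_{t+k-1}
\;\le\;\epsilon\,c_{H+2k-2}
\;=\;(k+1)^{\ceil{(H-1)/k}+1}\epsilon .\qedhere
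\]
\end{proof}

\begin{lemma}\label{lem:average}
Assume \eqref{eq:fit}, and let $(c_t)$ be any sequence satisfying \eqref{eq:weights}. Let $t<H$, and let $f$ be a bounded function of $h_t$ that is $L_i$-Lipschitz in $a_i$ for each $i<t$. Then
\[
\big|\E^{\pidemo}[f]-\E^{\pi}[f]\big|\le\epsilon\sum_{i<t}L_ic_i .
\]
\end{lemma}

\begin{proof}
We induct on $t$. For $t=0$ the expectations agree, since $s_0\sim P_0$ under both policies. Given a function $f$ of $h_{t+1}=(h_t,a_t)$, average out its last action as the learner would:
\[
g(h_t):=\E_{a\sim q_t(h_t)}[f(h_t,a)].
\]
Then $\E^{\pi}[f]=\E^{\pi}[g]$, while \eqref{eq:wass} and \eqref{eq:fit} give
\[
\big|\E^{\pidemo}[f]-\E^{\pidemo}[g]\big|\le L_t\,\E^{\pidemo}\big[W_1(\pidemo(h_t),q_t(h_t))\big]\le L_t\epsilon .
\]
Now move one action $a_i$, with $i<t$, by a distance $\eta$. The integrand defining $g$ changes by at most $L_i\eta$. If $i\ge\tau(t)$, the distribution $q_t$ does not change. If $i<\tau(t)$, it moves by at most $\eta$ in $W_1$ (Assumptions~\ref{ass:dyn} and~\ref{ass:policy}), which by \eqref{eq:wass} changes $g$ by at most a further $L_t\eta$. So $g$ is $(L_i+L_t\mathbf{1}\{i<\tau(t)\})$-Lipschitz in $a_i$. The induction hypothesis for $g$, followed by \eqref{eq:weights}, yields
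\[
\big|\E^{\pidemo}[f]-\E^{\pi}[f]\big|
\;\le\;\epsilon\sum_{i<t}L_ic_i+\epsilon L_t\Big(1+\sum_{i<\tau(t)}c_i\Big)
\;\le\;\epsilon\sum_{i\le t}L_ic_i .\qedhere
\]
\end{proof}

\subsection{The Exact Worst Case}\label{apx:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For the upper bound, apply Lemma~\ref{lem:average} to each $r(s_t)$ with the weights $w_t$. For the lower bound we use a one-dimensional version of the example in \cite[Appendix D.2]{lazzati}. Take
\begin{equation}\label{eq:line}
\cS=\cA=\mathbb{R},\qquad s_0=0,\qquad P(s,a)=s+a,\qquad r(s)=1-|s|.
\end{equation}
The demonstrator always plays $0$, and every entry of $\pihat_n(s)$ equals $s+\epsilon$. Assumptions~\ref{ass:dyn}--\ref{ass:policy} and \eqref{eq:fit} hold. The learner plays $a_t=\epsilon+\sum_{i<\tau(t)}a_i$, so $a_t=\epsilon w_t$. At time $t$ it therefore loses $s_t=\epsilon\sum_{i<t}w_i$.
\end{proof}

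\subsection{Joint Sampling}\label{apx:joint}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
\textbf{(a)} Run the two policies independently from the same $s_0$, and mark the demonstrator's variables with a star. Let $e_t:=\E[\da(a_t^\star,a_t)]$. Given $h_{\tau(t)}$ and the starred trajectory, $a_t$ still has distribution $q_t(h_t)$. Writing $\delta_a$ for the point mass at $a$, we get
\[
e_t=\E\big[W_1(\delta_{a_t^\star},q_t(h_t))\big]
\le\E\big[W_1(\delta_{a_t^\star},q_t(h_t^\star))\big]+\E\big[\ds(s^\star_{\tau(t)},s_{\tau(t)})\big]
\le\epsilon+\sum_{i<\tau(t)}e_i .
\]
By \eqref{eq:weights} and induction, $e_t\le\epsilon c_t$. Hence $\E|r(s_t^\star)-r(s_t)|\le\epsilon\sum_{i<t}c_i$, and the last display in the proof of Theorem~\ref{thm:main} applies unchanged.

\textbf{(b)} Use the environment \eqref{eq:line}. The demonstrator plays independent uniform signs $\xi_0,\xi_1,\dots\in\{-1,1\}$. At every state, the predictor outputs $(\xi,\dots,\xi)$ for a single uniform sign $\xi$. Both ignore the state and all their marginals agree, so the assumptions hold with $\epsilon=0$.

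For every real $x$ and every $j\ge1$, the triangle inequality gives
\[
\E\Big|x+\sum_{i<j}\xi_i\Big|\le\frac1j\sum_{i<j}\E|x+j\xi_i|=\E|x+j\xi| .
\]
Apply this to one chunk at a time, conditioning on the actions outside it. It follows that $\E^{\pidemo}|s_t|\le\E^{\pi}|s_t|$ for every $t$. At $t=2$ the two sides equal $1$ and $2$, so $\cJ(\pidemo)-\cJ(\pi)\ge1$.
\end{proof}

\end{document}
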